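# A Short Proof of a Corrected Cross-Validation Expansion for Single-Index Coefficient Regression Models

Claude

*Autonomous unpublished manuscript*

Xia and Li (1999) split the cross-validation criterion of a single-index coefficient regression model into a parametric part and a bandwidth part, and expanded both. We give a short proof of a corrected form of their theorem. As in the original, the data are geometrically strongly mixing with all moments finite. The bounds hold almost surely, uniformly over bandwidths of order $n^{-1/5}$ and parameters within $O(n^{-\delta})$ of the truth, $3/10<\delta<1/2$. We also assume smoothness in the parameter, which the original proof uses but its conditions omit. The corrections concern the constants, a cubic term that matters when $\delta\le 1/3$, and a trimming term that is negligible if one trims on the true index. A Gaussian example shows that each correction is needed. The remainder bounds rest on the inequalities of Burkholder and Davydov and on integration by parts.

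KEY WORDS: Cross-validation; Degenerate U-statistic; Martingale; Single-index model; Strong mixing; Trimming.

## 1. INTRODUCTION

Xia and Li (1999), hereafter XL, studied the model

$$y_t=X_t^T\Phi(g(\theta_0,Z_t))+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$

where $X_t=(1,x_{t1},\dots,x_{tp})^T$, the real function $g$ is known, and $\theta_0\in\mathbb R^k$ and the coefficient functions $\Phi$ are unknown. They chose $\theta$ and a bandwidth $h$ by minimizing one leave-one-out sum of squares. Their Theorem 1 approximates this sum by a quadratic in $\theta$ plus $a_1h^{-1}+a_2nh^4$. It extends a theorem of Härdle, Hall, and Ichimura (1993) to varying coefficients and strongly mixing data.

The argument of XL, the only one for this theorem that we know of, is given in outline. It relies on a uniform convergence argument of Masry and Tjøstheim (1995), and on a moment inequality for double sums of Kim and Cox (1995) applied through a Fourier transform. The two expansions are referred to Härdle et al. (1993) and Härdle and Vieu (1992). Later work analyzed estimators directly by empirical process methods, under $\beta$-mixing (Lu, Tjøstheim, and Yao 2007) or independence (Xue and Wang 2012). The Fourier bound of Shen, Han, and Witten (2020) allows strong mixing, but it does not improve as the bandwidth shrinks, so it misses a factor $h^{1/2}$ that is needed here.

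Our proof uses none of these results. It has three simplifications.

1. The cross term of the criterion is bounded at each $\theta$, so no increments of double sums are needed.
2. One inequality for double sums gives both the decomposition and the bandwidth expansion. It follows from Burkholder's inequality, and the diagonal that it leaves out is exactly the leave-one-out correction.
3. One integration by parts disposes of the random denominator of the smoother.

The devices themselves are known. Hall (1984) treated degenerate kernel sums as martingales, Duchemin, de Castro, and Lacour (2020) used a logarithmic lag for U-statistics of Markov chains, and splitting into residue classes goes back to Hoeffding (1963). Our integration by parts is the one behind Koksma's inequality; for related uses under dependence see Beutner and Zähle (2012) and Dedecker and Saulière (2016). The advantage of trimming on the index is also known (Delecroix, Hristache, and Patilea 2006; Klein and Shen 2010).

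The theorem of XL is false as printed, so what we prove is a corrected statement. It keeps their mixing condition, their ranges of $\theta$ and $h$, and their almost sure rates, and it displays the omitted terms. Section 2 gives this statement and compares it with the original. Section 3 shows why the changes are needed. The proofs are in the Appendix.

## 2. THE CRITERION AND MAIN RESULTS

Write $O_t=(Z_t,X_t,y_t)$, $z_{\theta t}=g(\theta,Z_t)$, and $z_t=z_{\theta_0t}$. Let $f(z,\theta)$ be the density of $z_{\theta t}$, and put

$$Q_\theta(z)=f(z,\theta)E(X_tX_t^T\mid z_{\theta t}=z),\qquad P_\theta(z)=f(z,\theta)E(X_ty_t\mid z_{\theta t}=z),\qquad \Phi_\theta=Q_\theta^{-1}P_\theta .$$

With $K_h(\cdot)=K(\cdot/h)$, their kernel estimators are

$$\hat Q_\theta(z)=\frac1{nh}\sum_tK_h(z_{\theta t}-z)X_tX_t^T,\qquad \hat P_\theta(z)=\frac1{nh}\sum_tK_h(z_{\theta t}-z)X_ty_t,\qquad \hat\Phi_\theta=\hat Q_\theta^{-1}\hat P_\theta .$$

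Let $\hat\Phi_{\theta t}$ be the estimator computed without $O_t$. Fix a trimming set $\mathcal A$, and define

$$I_t=1(Z_t\in\mathcal A),\quad \Delta_\theta=\hat\Phi_\theta-\Phi_\theta,\quad e_t(\theta)=y_t-X_t^T\Phi_\theta(z_{\theta t}),\quad d_t(\theta)=\varepsilon_t-e_t(\theta).$$

The criterion and its two parts are

$$\hat S(\theta,h)=\sum_tI_t\{y_t-X_t^T\hat\Phi_{\theta t}(z_{\theta t})\}^2,\quad \tilde S(\theta)=\sum_tI_te_t(\theta)^2,\quad T(h)=\sum_tI_t\{X_t^T\Delta_{\theta_0}(z_t)\}^2 .$$

As in XL, they are studied on

$$\Theta_n=\{\theta:\|\theta-\theta_0\|\le C_0n^{-\delta}\},\qquad \mathcal H_n=[C_1n^{-1/5},C_2n^{-1/5}],$$

where $C_0>0$, $0<C_1<C_2$, and $3/10<\delta<1/2$. We assume the following.

- **(D1)** $\{O_t\}$ is strictly stationary and strongly mixing, with $\alpha(l)=O(\rho^l)$ for some $\rho<1$. All moments of $X_t$ and $y_t$ are finite, $E(\varepsilon_t\mid Z_t,X_t)=0$, and $E\varepsilon_t^2=\sigma^2>0$.
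- **(D2)** The set $\mathcal U=g(\theta_0,\mathcal A)$ is bounded. On a neighborhood of $\bar{\mathcal U}\times\{\theta_0\}$, the functions $Q_\theta(z)$ and $P_\theta(z)$ are twice continuously differentiable in $(z,\theta)$, and $Q_\theta(z)$ is positive definite.
- **(D3)** For $\theta$ near $\theta_0$, $g$ has two continuous derivatives in $\theta$, uniformly bounded on $\mathcal A$. All moments of $\bar g_t=\sup_\theta\|\partial g(\theta,Z_t)/\partial\theta\|$ are finite.
- **(D4)** The densities of $(z_1,z_l)$, $l\ge2$, are uniformly bounded.
- **(D5)** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$.

Conditions (D1), (D4), and (D5) come from (C2) and (C5)–(C7) of XL. Conditions (D2) and (D3) correspond to their (C1), (C3), (C4), and positivity assumption, with two additions: differentiability in $\theta$ in (D2), and control of $g$ outside $\mathcal A$. Their proof uses regularity of both kinds. It expands $\Phi_\theta$ in $\theta$ with a quadratic remainder after their (A.9), and it treats every $Z_t$ as lying in $\mathcal A$. Example 2 shows that some addition is unavoidable.

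Note that $\Phi_{\theta_0}=\Phi$. Write $Q_0=Q_{\theta_0}$, $k_1=\int z^2K(z)\,dz$, and $k_2=\int K^2(z)\,dz$, and let dots denote derivatives in $z$. Define

$$G_t=\frac{\partial d_t}{\partial\theta}(\theta_0),\qquad V_n=\sum_tI_tG_t\varepsilon_t,\qquad V_0=E(I_tG_tG_t^T),$$

$$B=k_1\left(\tfrac12\ddot\Phi+Q_0^{-1}\dot Q_0\dot\Phi\right),\qquad \Lambda(z)=f(z,\theta_0)\,Q_0^{-1}(z)\,E(I_tX_tX_t^T\mid z_t=z)\,Q_0^{-1}(z),$$

with $\Lambda=0$ outside $\bar{\mathcal U}$, and

$$a_1=k_2E\{\varepsilon_t^2X_t^T\Lambda(z_t)X_t\},\qquad a_2=E[I_t\{X_t^TB(z_t)\}^2],\qquad \gamma=E\{I_tG_tX_t^TB(z_t)\}.$$

A subscript $*$ refers to a copy $O_*$ of $O_1$ that is independent of the sample, and $E_*$ integrates over $O_*$ alone. The trimming term is

$$L(\theta,h)=2nE_*\{I_*d_*(\theta)X_*^T\Delta_\theta(z_{\theta*})\}.$$

We say that *trimming is on the index* if $\mathcal U$ is a finite union of intervals and $I_t=1(z_t\in\mathcal U)$ a.s.

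**Theorem 1.** Assume (D1)–(D5), and let $0<\tau<1/10$. Almost surely, uniformly on $\Theta_n\times\mathcal H_n$,

$$\hat S(\theta,h)=\tilde S(\theta)+T(h)+L(\theta,h)+O(n^{1/5-\tau}). \tag{2}$$

Here $L=o(1)$ if trimming is on the index, and in all cases

$$L(\theta,h)=2nh^2\gamma^T(\theta-\theta_0)+o(n^{3/5-\delta}). \tag{3}$$

In the same sense,

$$\tilde S(\theta)=n\|V_0^{1/2}(\theta-\theta_0)-n^{-1/2}\sigma\xi\|^2+R_3+O(n\|\theta-\theta_0\|^3)+o(1) \tag{4}$$

and

$$T(h)=a_1h^{-1}+a_2nh^4+o(n^{1/5}). \tag{5}$$

The variable $R_3$ is free of $\theta$ and $h$. The vector $\xi$ satisfies $V_n=n^{1/2}\sigma V_0^{1/2}\xi$ and has a centered normal limit. This limit is standard if $n^{-1}\operatorname{var}(V_n)\to\sigma^2V_0$, as happens when $\varepsilon_t$ is independent of $(Z_t,X_t,O_{t-1},O_{t-2},\dots)$.

The decomposition printed by XL is

$$\hat S=\tilde S+T+R_1(\theta,h)+R_2(h),\qquad \sup|R_1|=O(n^{1/5-\tau}\log n),\quad \sup|R_2|=O(n^{1/5-\tau})\ \text{ a.s.} \tag{6}$$

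Their version of (4) has remainder $o(1)$. Comparing exponents in (2)–(4) gives the following.

**Corollary 1.** Under the assumptions of Theorem 1, (6) holds with $R_2=0$ if trimming is on the index or if $\tau\le\delta-2/5$. If $\gamma\ne0$ and $\tau>\delta-2/5$, then (6) fails for every choice of $R_1$ and $R_2$. The remainder in (4) is $o(1)$ if $\delta>1/3$.

The constants compare with those of XL as follows.

- If $E(\varepsilon_t^2\mid Z_t,X_t)=\sigma^2$, then $a_1=\sigma^2k_2E\{I_tX_t^TQ_0^{-1}(z_t)X_t\}$. This is their $a_1$ when $p=0$.
- Their $a_2$ omits the second term of $B$, although that term appears in their Theorem 3.
- With $g_t'=\partial g(\theta_0,Z_t)/\partial\theta$ and $G_t^0=g_t'\,\dot\Phi(z_t)^TX_t$, we have, when $I_t=1$,
$$G_t=G_t^0-E(G_t^0X_t^T\mid z_t)\{E(X_tX_t^T\mid z_t)\}^{-1}X_t. \tag{7}$$
This gives their $V_n$ when $E(g_t'\mid z_t,X_t)=E(g_t'\mid z_t)$. The same projection appears in Xue and Wang (2012).
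- They use $n^{-1}\operatorname{var}(V_n)$ in place of $V_0$, which gives $\xi$ variance $\sigma^{-2}$ rather than 1.

## 3. EXAMPLES

Both examples have independent observations and satisfy (C1)–(C7) of XL. Let $Z_{t1},Z_{t2},w_t,\varepsilon_t/\sigma$ be independent standard normal variables, with density $\varphi$. Take $y_t=Z_{t1}+\varepsilon_t$, $|\theta|\le1$, $\theta_0=0$, and $\mathcal A=(0,1)^2$.

*Example 1.* Let $g(\theta,Z_t)=Z_{t1}+\theta Z_{t2}$ and $X_t=(1,x_t)^T$, where $x_t=Z_{t2}+w_t$. Then (D1)–(D5) hold. Gaussian regression gives

$$\Phi_\theta(z)=\frac{(2z,-\theta)^T}{2+\theta^2},\qquad d_t(\theta)=\frac{\theta(Z_{t2}-w_t)-\theta^2Z_{t1}}{2+\theta^2}.$$

Thus $G_t=(Z_{t2}-w_t)/2$, whereas the printed formula gives $Z_{t2}$. Also $Q_0(z)=\varphi(z)\operatorname{diag}(1,2)$ and $B(z)=(-k_1z,0)^T$.

Put $c=E(I_tZ_{t1}Z_{t2})>0$. Then $\gamma=-k_1c/2\ne0$, so (6) fails whenever $\tau>\delta-2/5$. Next,

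$$E\{I_td_t(\theta)^2\}=V_0\theta^2-c\theta^3/2+O(\theta^4).$$

By (A.9), no quadratic in $\theta$ approximates $\tilde S$ to within $o(1)$ on $\Theta_n$ when $\delta\le1/3$. Finally,

$$a_1=\sigma^2k_2E\{I_t(1+x_t^2/2)/\varphi(Z_{t1})\},\qquad a_2=k_1^2E(I_tZ_{t1}^2).$$

Both exceed the printed values, which are $\sigma^2k_2E\{I_t/\varphi(Z_{t1})\}$ and $0$.

*Example 2.* Let $p=0$ and $g(\theta,Z_t)=Z_{t1}+\theta Z_{t2}+1(\theta\ne0)1(Z_{t2}<-1)$. The conditions of XL allow this, because they require smoothness in $\theta$ only of $g$, and only near $\mathcal A$. As $\theta\to0$ through nonzero values, $\Phi_\theta(z)\to z-\pi(z)$, where

$$\pi(z)=\Pr\{Z_{t2}<-1\mid Z_{t1}+1(Z_{t2}<-1)=z\}>0.$$

Hence $\tilde S$ has a jump of order $n$ at $\theta_0$, and no expansion like (4) holds.

## 4. CONCLUSION

Under (D1)–(D5), the corrected decomposition and both expansions follow from one martingale bound and integration by parts. The printed decomposition holds for all its exponents when trimming is on the index. For other trimming sets, (3) gives the term that can invalidate it. We have not addressed the limit distribution of the minimizer of $\hat S$, which requires finer control than (2) provides.

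## APPENDIX: PROOFS

We use three classical results, with $\|\cdot\|_m$ denoting the $L^m$ norm.

- *Davydov's inequality* (Hall and Heyde 1980, cor. A.2). If $\zeta,\zeta'$ are measurable for $\sigma$-fields with mixing coefficient $\alpha$, and $a,b>1$ satisfy $1/a+1/b<1$, then $|\operatorname{cov}(\zeta,\zeta')|\le8\alpha^{1-1/a-1/b}\|\zeta\|_a\|\zeta'\|_b$.
- *Burkholder's inequality* (Hall and Heyde 1980, thm. 2.10). For martingale differences and $m\ge2$, $\|\sum Y_t\|_m\le C_m\|(\sum Y_t^2)^{1/2}\|_m$.
- *The central limit theorem* (Ibragimov 1962). For centered, strictly stationary, geometrically strongly mixing vectors with finite third moments, $n^{-1}\operatorname{var}(\sum Y_t)$ has a limit $\Sigma$, and $n^{-1/2}\sum Y_t\to N(0,\Sigma)$ in distribution.

Throughout, $n$ is large, $\eta=n^{-\delta}$, and $C$ is a generic constant. Note that $(nh)^{-1}\asymp h^4$ and $h^{-1/2}\asymp n^{1/2}h^2\asymp n^{1/10}$. All moments of $\varepsilon_t=y_t-E(y_t\mid Z_t,X_t)$ are finite.

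Cover $\bar{\mathcal U}$ by the interiors of finitely many disjoint compact intervals on which (D2) applies. The expansions (2), (3), (5), and (A.9) are additive in $\mathcal A$, so we may suppose that there is one interval $J$. Then $I_t=1$ implies that $z_{\theta t}$ is within $C\eta$ of $z_t$ and at distance at least $1/C$ from the complement of $J$. The density $f(z,\theta)$ is bounded near $J$, since it is an entry of $Q_\theta$.

Write $\zeta\prec b_n$, or $\zeta=O_\prec(b_n)$, if $\|\zeta\|_m=O(n^\epsilon b_n)$ for all $m\ge2$ and $\epsilon>0$, uniformly in the nonrandom arguments $t,z,\theta,h$. This is a moment version of the notation of Erdős, Knowles, and Yau (2013). All rates $b_n$ lie between $n^{-C}$ and $n^C$. Call $\zeta$ *negligible* if $\zeta\prec n^{-D}$ for every $D$. Four rules apply.

- **(P1)** Bounds may be multiplied, summed, and integrated, by the Hölder and Minkowski inequalities.
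- **(P2)** If $\zeta\prec1$ vanishes outside an event of probability $O(b_n)$, then $E|\zeta|\prec b_n$, by Hölder's inequality.
- **(P3)** Suppose that $\zeta(\lambda)\prec b_n$ for $\lambda$ in a subset of a fixed Euclidean ball, with Lipschitz constant $\prec n^C$. Then $\sup_\lambda|\zeta(\lambda)|\prec b_n$. Indeed, a net of $n^{C'}$ points suffices, and the maximum over it costs a factor $n^{C'/m}$ in $L^m$, where $m$ is arbitrarily large.
- **(P4)** If $\zeta_n\prec b_n$, then $\zeta_n=O(n^\epsilon b_n)$ a.s. for every $\epsilon>0$, by Markov's inequality and the Borel–Cantelli lemma.

Let $N=\lceil\log^2n\rceil$ and $\mathcal F_t=\sigma(O_s:1\le s\le t)$, which is trivial for $t\le0$.

### Lemma A.1

The following hold, with sums over any nonrandom subset of $\{1,\dots,n\}$.

(a) If $\zeta\prec n^C$ is a centered function of $\{O_s:s\ge t\}$, then $E(\zeta\mid\mathcal F_{t-N})$ is negligible.

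(b) If $Y_t\prec b_n$ is $\mathcal F_t$-measurable and $E(Y_t\mid\mathcal F_{t-2N})$ is negligible, then $\sum Y_t\prec n^{1/2}b_n$. By (a), this covers centered functions of $(O_{t-j},O_t)$ for $0\le j<N$.

(c) Let $z\in J$. If $Y_t\prec1$ is a function of $O_t$ that vanishes unless $|z_{\theta t}-z|\le2h$, then $\sum(Y_t-EY_t)\prec(nh)^{1/2}$.

*Proof.* Davydov's inequality and duality give $\|E(\zeta\mid\mathcal F_{t-N})\|_m\le8\alpha(N)^{1/(2m)}\|\zeta\|_{2m}$. This proves (a).

The variables $Y_t-E(Y_t\mid\mathcal F_{t-2N})$ are martingale differences along each residue class modulo $2N$. Burkholder's inequality therefore gives, for every $D$,

$$\Big\|\sum Y_t\Big\|_m\le 2NC_m\Big\|\Big(\sum Y_t^2\Big)^{1/2}\Big\|_m+O(n^{-D}). \tag{A.1}$$

This proves (b).

In (c), $\operatorname{var}(Y_t)\prec h$ by (P2). Applying (b) to the centered squares gives $\sum(Y_t-EY_t)^2\prec nh+n^{1/2}\prec nh$. Now apply (A.1) to $Y_t-EY_t$. ∎

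Call $u_t=u(O_t)$ a *weight* if $u_t\prec1$ and $u_t=0$ unless $z_{\theta t}\in J$. The function $u$ may depend on $n,\theta,h$. For a function $F$ on $J$, put

$$\nu_u(F)=\sum_t\big[u_tF(z_{\theta t})-E_*\{u_*F(z_{\theta*})\}\big].$$

For vectors, the products are inner products.

### Lemma A.2

Let $u_t$ be a weight, and let $F$ be a Lipschitz function on $J$ that may depend on the whole sample. If $F(z)\prec b_n$ and $\dot F(z)\prec b_n$, then $\nu_u(F)\prec n^{1/2}b_n$.

*Proof.* Let $\ell$ be the left endpoint of $J$, and put $A_t(z)=u_t1(z_{\theta t}\ge z)-E\{u_t1(z_{\theta t}\ge z)\}$. Writing $F$ as the integral of its derivative gives

$$u_tF(z_{\theta t})-E_*\{u_*F(z_{\theta*})\}=A_t(\ell)F(\ell)+\int_JA_t(z)\dot F(z)\,dz. \tag{A.2}$$

Sum over $t$. Since $\sum_tA_t(z)\prec n^{1/2}$ by Lemma A.1(b), the result follows from (P1). ∎

### Lemma A.3

Let $H_{st}=H(O_s,O_t)$ be a sum of a fixed number of terms $v_su_t\Gamma(z_{\theta s},z_{\theta t})$. Here $u_t$ and $v_t$ are weights. The function $\Gamma$ is nonrandom, bounded by $C$, Lipschitz with constant $C/h$, and zero when its arguments differ by more than $2h$. Put

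$$\bar H_{st}=H_{st}-E_*H_{*t}-E_*H_{s*}+EH_{1*}.$$

Then

$$\sum_{s,t}\bar H_{st}-\sum_tH_{tt}\prec nh^{1/2}.$$

*Proof.* It suffices to treat one term. First consider the pairs with $s\le t-N$. The function

$$F_t(z)=\sum_{s\le t-N}\big[v_s\Gamma(z_{\theta s},z)-E\{v_s\Gamma(z_{\theta s},z)\}\big]$$

is $\mathcal F_{t-N}$-measurable and has Lipschitz constant $\prec n/h$. By Lemma A.1(c) and (P3), $\sup_J|F_t|\prec(nh)^{1/2}$. Hence

$$Y_t:=\sum_{s\le t-N}\bar H_{st}=u_tF_t(z_{\theta t})-E_*\{u_*F_t(z_{\theta*})\}\prec(nh)^{1/2}.$$

Take $F=F_t$ in (A.2) and condition on $\mathcal F_{t-N}$. This only replaces $A_t(z)$ by $E\{A_t(z)\mid\mathcal F_{t-N}\}$, which is negligible by Lemma A.1(a). So $E(Y_t\mid\mathcal F_{t-N})$ is negligible, and Lemma A.1(b) gives $\sum Y_t\prec nh^{1/2}$. The pairs with $t\le s-N$ are handled by exchanging the two arguments.

There remain at most $2nN$ pairs with $|s-t|<N$. For each of them, $\bar H_{st}-H_{st}\prec h$ by (P2). Since $\eta/h=O(n^{-1/10})$, (D3) gives $\Pr(|z_{\theta t}-z_t|>h)=O(n^{-D})$ for every $D$. Apart from such events, $H_{st}\ne0$ requires that $z_t$ lie within $h$ of $J$ and that $|z_s-z_t|\le4h$. For $s\ne t$ this has probability $O(h)$ by (D4), so $E|H_{st}|\prec h$. By Lemma A.1(b), the sum of $H_{st}$ at each nonzero lag is $\prec nh+n^{1/2}$. Thus the near pairs contribute $\sum_tH_{tt}+O_\prec(nh)$. ∎

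From now on we drop the subscript $\theta$ from $Q,P,\hat Q,\hat P$. Put $\kappa=K(0)/(nh)$ and $\psi_t(z)=X_t\{y_t-X_t^T\Phi_\theta(z)\}$, and define

$$M(z)=\frac1{nh}\sum_tK_h(z_{\theta t}-z)\psi_t(z),\qquad M^\circ=M-EM,\qquad r=\Delta_\theta-Q^{-1}M.$$

Let $\lambda_0>0$ be a lower bound for the eigenvalues of $Q$ on $J\times\Theta_n$. Let $\Omega_n$ be the event that $\|\hat Q-Q\|+\kappa\max_t\|X_t\|^2\le\lambda_0/2$ throughout $J\times\Theta_n\times\mathcal H_n$. On $\Omega_n$, both $\hat Q$ and its leave-one-out versions have bounded inverses. Bounds on expressions containing these inverses are understood after multiplication by the indicator of $\Omega_n$.

### Lemma A.4

Almost surely, $\Omega_n$ occurs for all large $n$. Moreover,

$$\sup_J(\|\hat Q-Q\|+\|M\|+\|\Delta_\theta\|)\prec h^2,\qquad \sup_J\|r\|\prec h^4,\qquad \dot\Delta_\theta(z)\prec h,\qquad \dot r(z)\prec h^3, \tag{A.3}$$

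and

$$\sup\{\|\Delta_\theta(z')-\Delta_{\theta_0}(z)\|:z,z'\in J,\ |z-z'|\le C\eta\}\prec h\eta. \tag{A.4}$$

*Proof.* Let $\nabla$ be the gradient in $(z,\theta)$. At each fixed point $\nabla\hat Q$ exists a.s., because $K$ is Lipschitz and $z_{\theta t}$ has a density. By (D3) and dominated convergence, $E\nabla\hat Q=\nabla E\hat Q$. By (D2) and the symmetry of $K$,

$$E\hat Q(z)-Q(z)=\int K(w)\{Q(z+hw)-Q(z)\}\,dw$$

is $O(h^2)$ and has gradient $O(h)$. Lemma A.1(c) bounds $\hat Q-E\hat Q$ by $(nh)^{-1/2}\asymp h^2$, and its gradient by $h^{-1}(nh)^{-1/2}\asymp h$. Thus $\hat Q-Q\prec h^2$ and $\nabla(\hat Q-Q)\prec h$.

The same bounds hold for $\hat P-P$, and hence for $M=(\hat P-P)-(\hat Q-Q)\Phi_\theta$. Rule (P3) makes the undifferentiated bounds uniform, and (P4) gives the assertion about $\Omega_n$. The identities

$$\Delta_\theta=\hat Q^{-1}M,\qquad r=-\hat Q^{-1}(\hat Q-Q)Q^{-1}M$$

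and the product rule now give (A.3), together with $\nabla\Delta_\theta\prec h$. For (A.4), integrate this gradient along the segment from $(z,\theta_0)$ to $(z',\theta)$, which Fubini's theorem permits, and apply (P3). ∎

### Proof of Theorem 1

Each final remainder below is built from $K$, $g$, $Q$, $\Phi_\theta$, $1/h$, and bounded inverses by composition, sums, products, and integration. By (D1)–(D3) and (D5), its Lipschitz constant in $(\theta,h)$ is $\prec n^C$ on $\Omega_n$. By (P3) and (P4), it therefore suffices to bound it in the sense of $\prec$ at fixed $(\theta,h)$.

*Step 1: The decomposition.* Write $e_t=e_t(\theta)$ and $u_t=I_te_tX_t$. When $I_t=1$, evaluating all functions at $z_{\theta t}$ and using (A.3) gives

$$\hat\Phi_{\theta t}-\Phi_\theta=(\hat Q-\kappa X_tX_t^T)^{-1}(M-\kappa X_te_t)=\Delta_\theta-\kappa Q^{-1}X_te_t+O_\prec(h^6).$$

Since $E(\varepsilon_*\mid Z_*,X_*)=0$, we have $L=-2nE_*\{u_*^T\Delta_\theta(z_{\theta*})\}$. Expanding the squares in $\hat S$ therefore yields

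$$\hat S-\tilde S-L=\sum_tI_t\{X_t^T\Delta_\theta(z_{\theta t})\}^2-2\Big\{\nu_u(\Delta_\theta)-\kappa\sum_tu_t^TQ^{-1}(z_{\theta t})X_te_t\Big\}+O_\prec(nh^6). \tag{A.5}$$

By (A.3) and (A.4), the first sum differs from $T(h)$ by $O_\prec(nh^3\eta)$, and $nh^3\eta=O(n^{1/10})$.

In the second term, split $\Delta_\theta=Q^{-1}EM+r+Q^{-1}M^\circ$. The first part is nonrandom, so $\nu_u(Q^{-1}EM)\prec n^{1/2}h^2$ by Lemma A.1(b). Lemma A.2 gives $\nu_u(r)\prec n^{1/2}h^3$. For the last part,

$$\nu_u(Q^{-1}M^\circ)=\frac1{nh}\sum_{s,t}\bar H_{st},\qquad H_{st}=K_h(z_{\theta s}-z_{\theta t})\,u_t^TQ^{-1}(z_{\theta t})\psi_s(z_{\theta t}).$$

This kernel vanishes unless both indices lie in $J$, and in coordinates it has the form required by Lemma A.3. Its diagonal $(nh)^{-1}\sum_tH_{tt}$ is exactly the sum subtracted in (A.5). By Lemma A.3, the difference is $\prec h^{-1/2}$. Hence $\hat S-\tilde S-T-L\prec n^{1/10}$, which proves (2).

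*Step 2: The trimming term.* At $\theta=\theta_0$, Taylor's formula gives, uniformly on $J$,

$$Q_0^{-1}(z)EM(z)=Q_0^{-1}(z)\int K(w)Q_0(z+hw)\{\Phi(z+hw)-\Phi(z)\}\,dw=h^2B(z)+o(h^2). \tag{A.6}$$

Also at $\theta_0$, for any vector of weights $v_t$,

$$E_*\{v_*^TM^\circ(z_*)\}\prec n^{-1/2}. \tag{A.7}$$

Indeed, the left side is the centered average over $s$ of $h^{-1}E_*\{K_h(z_s-z_*)v_*^T\psi_s(z_*)\}$. These variables are $\prec1$ by (P2), so Lemma A.1(b) applies.

Put $\beta=\theta-\theta_0$. By (D2) and (D3),

$$I_t\|G_t\|\le C\|X_t\|,\qquad I_t|d_t(\theta)-\beta^TG_t|\le C\|\beta\|^2\|X_t\|. \tag{A.8}$$

In $L$, replace $d_*$ by $\beta^TG_*$ using (A.8), and replace $\Delta_\theta(z_{\theta*})$ by $\Delta_{\theta_0}(z_*)$ using (A.4). Then (A.3) and (A.7) give, with $M$ taken at $\theta_0$,

$$L=2n\beta^TE_*\{I_*G_*X_*^T(Q_0^{-1}EM)(z_*)\}+O_\prec\{n\eta(h\eta+h^4+n^{-1/2})\}.$$

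The remainder is $\prec n^{1/2-\delta}$, so (A.6) proves (3).

Now suppose that trimming is on the index, and let $I_*'=1(z_{\theta*}\in\mathcal U)$. The definition of $\Phi_\theta$ gives $E\{X_*d_*(\theta)\mid z_{\theta*}\}=0$ on $J$. We may therefore replace $I_*$ by $I_*-I_*'$ in $L$.

Fix a small $\epsilon>0$. The event $\bar g_*>n^\epsilon$ contributes negligibly. Outside it, $I_*\ne I_*'$ puts $z_*$ within $Cn^\epsilon\eta$ of an endpoint of $\mathcal U$. This has probability $O(n^\epsilon\eta)$, and when it happens $|d_*|\le Cn^\epsilon\eta\|X_*\|$. By (P2) and (A.3), $L\prec n\eta^2h^2\asymp n^{3/5-2\delta}$. The exponent is negative, so $L=o(1)$.

*Step 3: The bandwidth part.* Take $\theta=\theta_0$. Apply Lemma A.2 with the entries of $I_tX_tX_t^T$ as weights and the entries of $\Delta_{\theta_0}\Delta_{\theta_0}^T$ as functions. Then replace $\Delta_{\theta_0}$ by $Q_0^{-1}M$. By (A.3),

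$$T(h)=nE_*\big[I_*\{X_*^T(Q_0^{-1}M)(z_*)\}^2\big]+O_\prec(n^{1/2}h^3+nh^6).$$

Substitute $M=EM+M^\circ$. The nonrandom term is $a_2nh^4+o(n^{1/5})$ by (A.6). The cross term is $\prec n^{1/2}h^2$ by (A.7). The remaining term is

$$n\int M^{\circ T}\Lambda M^\circ\,dz=\frac1{nh}\sum_{s,t}\bar H_{st},\qquad H_{st}=\frac1h\int K_h(z_s-z)K_h(z_t-z)\,\psi_s(z)^T\Lambda(z)\psi_t(z)\,dz.$$

The matrix $\Lambda$ is bounded, because $0\le\Lambda\le Q_0^{-1}$ on $\bar{\mathcal U}$. Thus Lemma A.3 applies, with the entries of $X_ty_t$ and $X_tX_t^T$, multiplied by $1(z_t\in J)$, as weights. Together with Lemma A.1(b) for the diagonal, it shows that this term equals $h^{-1}EH_{11}+O_\prec(h^{-1/2})$.

As $h\to0$, Lebesgue's differentiation theorem gives

$$H_{11}=\int K^2(w)\,(\psi_1^T\Lambda\psi_1)(z_1-hw)\,dw\longrightarrow k_2\varepsilon_1^2X_1^T\Lambda(z_1)X_1\quad\text{a.s.}$$

Since $|H_{11}|\le C\|X_1\|^2(|y_1|+\|X_1\|)^2$, it follows that $EH_{11}\to a_1$. This proves (5).

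*Step 4: The parametric part.* By (A.8) and Lemma A.1(b), the centered sums

$$\sum_t\{I_td_t^2-E(I_td_t^2)\}\qquad\text{and}\qquad\sum_tI_t\varepsilon_t(d_t-\beta^TG_t)$$

are $\prec n^{1/2}\eta^2\le n^{-1/10}$. Expanding $\tilde S=\sum_tI_t(\varepsilon_t-d_t)^2$ therefore gives, uniformly and almost surely,

$$\tilde S(\theta)=\sum_tI_t\varepsilon_t^2-2\beta^TV_n+nE\{I_1d_1(\theta)^2\}+o(1). \tag{A.9}$$

By (A.8), $E\{I_1d_1(\theta)^2\}=\beta^TV_0\beta+O(\|\beta\|^3)$.

Each $I_tG_t$, and hence $V_n$, lies a.s. in the range of $V_0$. Let $\xi=n^{-1/2}\sigma^{-1}(V_0^-)^{1/2}V_n$, where $V_0^-$ is the Moore–Penrose inverse. If $V_0$ is singular, add to $\xi$ an independent standard normal vector in the null space of $V_0$. Then $V_n=n^{1/2}\sigma V_0^{1/2}\xi$. Completing the square gives (4), with $R_3=\sum_tI_t\varepsilon_t^2-\sigma^2\|\xi\|^2$. The assertions about the limit of $\xi$ follow from the central limit theorem applied to $I_tG_t\varepsilon_t$. ∎

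### Proof of (7)

Let $\chi$ be a smooth function supported in the interior of $J$. For all $\theta$ near $\theta_0$, $E\{\chi(z_{\theta t})e_t(\theta)X_t^T\}=0$. Differentiate at $\theta_0$, as (D1)–(D3) allow. The term containing $\dot\chi$ vanishes because $E(\varepsilon_t\mid Z_t,X_t)=0$. Hence $E(G_tX_t^T\mid z_t)=0$ on $J$. By the chain rule, $G_t-G_t^0$ is a matrix function of $z_t$ times $X_t$. These two facts determine that matrix and give (7). ∎
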